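# ON THE FINITE LENGTH OF THE ERGODIC PEACEMAN-RACHFORD METHOD WITH RESIDUAL-DECAY RESTARTS AND CHANGING PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers based on the ergodic Peaceman-Rachford (PR) method restart from the average and then change the penalty parameter, which destroys the Fejér monotonicity behind their convergence theory. We ask how far the restart points can travel when the whole preconditioner may change at every restart. Consider a solvable maximal monotone inclusion in finite dimensions. Suppose that the preconditioners are uniformly bounded with uniformly Lipschitz resolvents, and that the ergodic residual falls by a fixed factor from each restart to the next. We prove that the restart points then converge to a solution along a path of length at most a constant times the initial distance to the solution set. No summability of the changes and no error bound is assumed. The $O(1/k)$ ergodic iteration complexity is retained at the restart points, and the results also hold for Halpern epochs. The main tool is a length bound for sequences in which each point is cut off from the later ones by a half-space. The constant must grow at least exponentially with the dimension, and the convergence result fails in $\ell^2$.

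## 1 INTRODUCTION

We consider the inclusion problem

$$\text{find } w\in\mathbb W \text{ such that } 0\in\mathcal Tw, \tag{1}$$

where $\mathcal T$ is a maximal monotone operator on a Euclidean space $\mathbb W$ of dimension $d$. The Karush–Kuhn–Tucker (KKT) systems of linear programming (LP) and of convex optimization problems (COPs) have this form. A self-adjoint positive semidefinite operator $\mathcal M$ is an *admissible preconditioner* if $(\mathcal M+\mathcal T)^{-1}\mathcal M$ is single-valued with full domain. It defines the degenerate proximal point method (dPPM) of Bredies et al. (2022). For a suitable $\mathcal M$, the relaxation factors $\rho=2$ and $\rho=1$ give the semi-proximal PR and Douglas-Rachford methods (Sun et al., 2024). Algorithm 1 is the restarted ergodic version of the dPPM.

---

**Algorithm 1** A restarted ergodic dPPM for problem (1)

---

1: **Input:** $w_0\in\mathbb W$ and $\rho\in(0,2]$.

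2: **for** $r=0,1,\dots$ **do**

3: Step 1. Choose an admissible preconditioner $\mathcal M_r$ by any rule, and set $w^{r,0}=w_r$;

4: Step 2. For $i=0,\dots,\tau_r-1$, where $\tau_r\ge1$ is set by a restart test, compute
$$\bar w^{r,i}=(\mathcal M_r+\mathcal T)^{-1}\mathcal M_rw^{r,i},\qquad w^{r,i+1}=(1-\rho)w^{r,i}+\rho\bar w^{r,i};$$

5: Step 3. Form the restart point and record its ergodic residual:
$$w_{r+1}=\frac1{\tau_r}\sum_{i=0}^{\tau_r-1}\bar w^{r,i},\qquad \mu_r=\frac{\|w^{r,\tau_r}-w^{r,0}\|_{\mathcal M_r}}{\rho\tau_r}.$$

---

The paper [EPR] proves that the ergodic sequence converges for one fixed preconditioner and no restarts; see also Chen et al. (2025). Its solver EPR-LP, however, is an instance of Algorithm 1 whose penalty parameter may jump by orders of magnitude at every restart. Each epoch is then Fejér monotone in a different semi-norm, and these inequalities cannot be chained. Chen et al. (2026) note the same limitation for the Halpern PR method.

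The general convergence theorems for changing parameters that we know require the changes to be summable, at least in one direction (He et al., 2000; Combettes & Vũ, 2013; Lorenz & Tran-Dinh, 2019; Atenas et al., 2025). The closest is that of Lorenz et al. (2023). It treats the dPPM in Hilbert space, with a new preconditioner at every iteration, under uniformly Lipschitz resolvents and $\sum_k\|\mathcal M_{k+1}-\mathcal M_k\|<\infty$. Restarts triggered by the decay of a merit function were analyzed by Hinder & Lubin (2020) and Applegate et al. (2023), in a fixed norm and under an error bound. Length bounds without error bounds are known for self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015), and hence for fixed-metric descent methods (Böhm & Daniilidis, 2020). Primal-dual iterates rotate and need not be self-contracted.

This raises a question: **how far can the restart points travel if the preconditioner is chosen afresh, within fixed bounds, at every restart?** To our knowledge it has not been studied. Our contributions are as follows:

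- We bound the length of a sequence in $\mathbb R^d$ whose points are separated from the convex hull of the later points by a fixed fraction of the step. The fraction may be arbitrarily small, and geometrically decaying errors are allowed.
- Suppose that (1) is solvable, that the $\mathcal M_r$ are uniformly bounded with uniformly Lipschitz resolvents, and that $\mu_r\le\alpha\mu_{r-1}$ for a fixed $\alpha<1$. We prove that $\{w_r\}$ converges to a solution and has length $O(\operatorname{dist}(w_0,\mathcal T^{-1}(0)))$, with $O(1/k)$ complexity at the restart points. This covers EPR-LP once the test $\mu_r\le\alpha\mu_{r-1}$ is added to it.
- We show that this test cannot be dropped, that the constant is at least exponential in $d$, and that the theorem is false in infinite dimensions.

Section 2 states the results for the dPPM, and Section 3 applies them to COPs and LP. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the appendices.

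**Notation.** We write $\langle u,v\rangle_{\mathcal M}=\langle u,\mathcal Mv\rangle$ and $\|u\|_{\mathcal M}^2=\langle u,u\rangle_{\mathcal M}$. For $\varepsilon\ge0$, the enlargement $\mathcal T^\varepsilon(w)$ of Burachik et al. (1997) is the set of $e$ such that $\langle e-e',w-w'\rangle\ge-\varepsilon$ whenever $e'\in\mathcal Tw'$.

## 2 CONVERGENCE PROPERTIES OF THE RESTARTED ERGODIC DPPM

We first state a geometric theorem. We then apply it to Algorithm 1 and derive the iteration complexity.

### 2.1 A length bound for sequences cut off by half-spaces

Let $v_0,\dots,v_n$, $n\ge1$, be points of a $d$-dimensional Euclidean space, and let $c_0\in(0,1]$. For $0\le r<n$, let $s_r\ge\|v_{r+1}-v_r\|$ and let $\nu_r$ be a vector with $\|\nu_r\|\le1$. Define

$$\Lambda(a,b):=\sum_{r=a}^{b-1}s_r,\qquad \psi_r(f):=c_0s_r-\langle\nu_r,f-v_r\rangle .$$

Thus $v_r$ violates the inequality $\psi_r\le0$ by $c_0s_r$.

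**Theorem 2.1.** *Let $d\ge0$, $c_0\in(0,1]$, $K\ge0$, and $\alpha\in(0,1)$. There exist $\theta_d,\gamma_d\in(0,1]$, depending only on these four numbers, such that*

$$\psi_r(v_l)\le(K\alpha^{l-r}+\theta_d)\,\Lambda(r,l),\qquad 0\le r<l\le n, \tag{2}$$

*implies*

$$\max_{0\le r<n}\psi_r(v_0)\ge\gamma_d\,\Lambda(0,n).$$

*In particular, if (2) holds and $\psi_r(f)\le0$ for all $r$, then $\Lambda(0,n)\le\|v_0-f\|/\gamma_d$.*

**Remark 2.1.** *Self-contracted sequences correspond to $s_r=\|v_{r+1}-v_r\|$, $c_0=1/2$, zero error in (2), and $\nu_r$ equal to the direction of the step. The classical proofs use this alignment to place all later points in an acute cone. In Theorem 2.1 the angle between $\nu_r$ and the step may be as large as $\arccos c_0$, which is what a changing metric requires.*

### 2.2 Finite length and convergence

**Assumption 2.1.** *The set $\mathcal T^{-1}(0)$ is nonempty.*

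**Assumption 2.2.** *There is $\kappa\ge1$ such that, for all $r$, $\|\mathcal M_r\|\le\kappa$ and $(\mathcal M_r+\mathcal T)^{-1}$ is $\kappa$-Lipschitz continuous on its domain.*

These are the hypotheses of [EPR, Theorem 2.1], imposed uniformly in $r$. They do not relate $\mathcal M_{r+1}$ to $\mathcal M_r$, and even the kernels may change. Put

$$\Delta_r:=\|w_{r+1}-w_r\|_{\mathcal M_r},\qquad e_r:=\frac{\mathcal M_r(w^{r,0}-w^{r,\tau_r})}{\rho\tau_r},$$

$$\varepsilon_r:=\frac1{\tau_r}\sum_{i=0}^{\tau_r-1}\langle w^{r,i}-\bar w^{r,i},\bar w^{r,i}-w_{r+1}\rangle_{\mathcal M_r}.$$

The next lemma controls an epoch by its own displacement $\Delta_r$, without reference to the distance to a solution.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, the following hold for every $r$ and every $\tau_r\ge1$.*

*(a) $e_r\in\mathcal T^{\varepsilon_r}(w_{r+1})$, $\ \|e_r\|\le\sqrt\kappa\,\mu_r$, $\ 0\le\varepsilon_r\le\mu_r\Delta_r$, and $\ \rho\tau_r\mu_r\le2\Delta_r$.*

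*(b) If $e\in\mathcal T^\varepsilon(f)$, then*
$$\|w_{r+1}-f\|^2_{\mathcal M_r}\le\|w_r-f\|^2_{\mathcal M_r}+4\tau_r\Big(\varepsilon+\|e\|\max_{i<\tau_r}\|\bar w^{r,i}-f\|\Big).$$

*(c) For $i<\tau_r$, $\ \|\bar w^{r,i}-w_{r+1}\|+\|\mathcal M_r(w^{r,i}-\bar w^{r,i})\|\le C\Delta_r$, where $C$ depends only on $\kappa$ and $\rho$.*

**Assumption 2.3.** *There are $K\ge1$ and $\alpha\in(0,1)$ such that $\mu_l\le K\alpha^{l-r}\mu_r$ whenever $r\le l$.*

This holds with $K=1$ if, for $r\ge1$, a restart is accepted only when

$$\mu_r\le\alpha\mu_{r-1}. \tag{3}$$

The two sides are measured in the semi-norms of their own epochs. Every sufficiently long epoch passes the test when $\mu_{r-1}>0$, because $\mu_r\le2\|w_r-w^*\|_{\mathcal M_r}/(\rho\tau_r)$ for $w^*\in\mathcal T^{-1}(0)$ [EPR, Proposition 2.2]. If $\mu_{r-1}=0$, then $w_r$ is a solution by Lemma 2.1(a), and $\mu_r=0$. The factor $\alpha$ may be arbitrarily close to $1$, regardless of $\kappa$.

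**Theorem 2.2.** *Suppose that Assumptions 2.1–2.3 hold, and let $R_0=\operatorname{dist}(w_0,\mathcal T^{-1}(0))$. Then*

$$\sum_{r=0}^\infty\|w_{r+1}-w_r\|\le CR_0, \tag{4}$$

*where $C$ depends only on $d,\kappa,\rho,K,\alpha$. Moreover, $w_r$ converges to some $w_\infty\in\mathcal T^{-1}(0)$, and $\max_{i<\tau_r}\|\bar w^{r,i}-w_\infty\|\to0$.*

Neither the iterates nor the solution set is assumed to be bounded. The constant produced by our proof is an iterated exponential whose height grows with $d$, so it is not a practical estimate.

### 2.3 Iteration complexity

Let $k_r=\tau_0+\dots+\tau_r$ be the total number of iterations spent to obtain $w_{r+1}$.

**Corollary 2.1.** *Under Assumptions 2.1–2.3, there is $C$, depending only on $d,\kappa,\rho,K,\alpha$, such that*

$$\sum_{r=0}^\infty k_r\mu_r\le CR_0,\qquad \|e_r\|\le\frac{CR_0}{k_r},\qquad \varepsilon_r\le\frac{CR_0^2}{k_r}.$$

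*Furthermore, $\|e_r\|$ and $\varepsilon_r$ are $o(1/k_r)$ as $r\to\infty$.*

These proofs use an epoch only through Lemma 2.1. They therefore extend to the Halpern epochs of HPR-LP (Chen et al., 2024).

**Proposition 2.1.** *In Algorithm 1, take $\rho=2$ and use instead*

$$w^{r,i+1}=\tfrac1{i+2}w^{r,0}+\tfrac{i+1}{i+2}(2\bar w^{r,i}-w^{r,i}),\qquad w_{r+1}=\bar w^{r,\tau_r-1}.$$

*With $g_r=w^{r,\tau_r-1}-w_{r+1}$, set $\mu_r=\|g_r\|_{\mathcal M_r}$, $e_r=\mathcal M_rg_r$, and $\varepsilon_r=0$. Then Lemma 2.1, Theorem 2.2, and Corollary 2.1 remain true under the same assumptions.*

## 3 APPLICATIONS TO CONVEX OPTIMIZATION AND LP

### 3.1 Changing penalties and semi-proximal terms

Consider the finite-dimensional COP

$$\min_{y,z}\ f_1(y)+f_2(z)\quad\text{s.t.}\quad B_1y+B_2z=c, \tag{5}$$

where $f_1,f_2$ are proper closed convex functions. Let $\Sigma_{f_j}\succeq0$, possibly zero, be such that $\partial f_j-\Sigma_{f_j}$ is monotone. For $w=(y,z,x)$, a penalty $\sigma_r>0$, and semi-proximal terms $\mathcal T_1^r,\mathcal T_2^r\succeq0$, set

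$$\mathcal Tw=\begin{pmatrix}\partial f_1(y)+B_1^*x\\ \partial f_2(z)+B_2^*x\\ c-B_1y-B_2z\end{pmatrix},\qquad 
\mathcal M_r=\begin{bmatrix}\sigma_rB_1^*B_1+\mathcal T_1^r&0&B_1^*\\0&\mathcal T_2^r&0\\B_1&0&\sigma_r^{-1}\mathcal I\end{bmatrix}. \tag{6}$$

Under (7) below, Step 2 of Algorithm 1 is the preconditioned ADMM of [EPR, Algorithm 2], by Sun et al. (2024, Proposition 3.2).

**Corollary 3.1.** *Suppose that (5) has a KKT point, that Assumption 2.3 holds, and that for some $\kappa_0\ge1$ and all $r$,*

$$\kappa_0^{-1}\le\sigma_r\le\kappa_0,\qquad\|\mathcal T_j^r\|\le\kappa_0,\qquad\Sigma_{f_j}+B_j^*B_j+\mathcal T_j^r\succeq\kappa_0^{-1}\mathcal I,\quad j=1,2. \tag{7}$$

*Then the restart points of Algorithm 1 have finite length and converge to a KKT point. At $w_{r+1}$, the feasibility violation, the objective error, and the KKT residual based on the $\varepsilon_r$-subdifferential are all $o(1/k_r)$, as is $\varepsilon_r$.*

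### 3.2 A restart test for EPR-LP

For the LP $\min\{\langle c,x\rangle: A_1x=b_1,\ A_2x\ge b_2,\ l\le x\le u\}$ with $A=[A_1;A_2]$, EPR-LP [EPR, Algorithm 3] treats the dual as an instance of (5). It takes $B_1=A^*$, $B_2=\mathcal I$, $\rho=2$, $\mathcal T_1^r=\sigma_r\mathcal S_1$, and $\mathcal T_2^r=0$, where $\mathcal S_1\succeq0$ and $\mathcal S_1+AA^*\succ0$. Its safeguards keep every updated penalty in $[10^{-28},10^{28}]$, so (7) holds. It restarts when a weighted primal-dual infeasibility $\widetilde R$ has decayed relative to the start of the *current* epoch, or when the epoch is long.

**Corollary 3.2.** *Suppose that the LP has an optimal solution, and fix $\alpha\in(0,1)$. Run EPR-LP without its termination test, and for $r\ge1$ let a restart take place only if (3) also holds. Then every epoch is finite, and the conclusions of Corollary 3.1 hold. This remains true for any other rule that keeps $\sigma_r$ in a compact subset of $(0,\infty)$. If the constraints $A_2x\ge b_2$ are absent, then $\mu_r$ in (3) may be replaced by the final value of $\widetilde R$ in epoch $r$.*

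**Remark 3.1.** *Corollary 3.1 also permits a new diagonal scaling at each restart. One may take $\mathcal T_1^r=\sigma_r(D_r-AA^*)$ for any diagonal matrices $D_r\succeq AA^*$ whose diagonal entries stay in a compact subset of $(0,\infty)$.*

## 4 SHARPNESS OF THE ASSUMPTIONS

### 4.1 The restart test

**Proposition 4.1.** *There is a solvable LP with one variable and one constraint, and a penalty rule taking only two values, for which EPR-LP with $\mathcal S_1=2$ and its original restart criteria generates unbounded restart points.*

The penalty rule in this example is adversarial. It shows that Assumption 2.3 cannot be dropped from Theorem 2.2. It does not decide whether EPR-LP converges with its own penalty rule and without (3).

### 4.2 The dimension

**Proposition 4.2.** *Let $\rho=2$, $\kappa=6$, $K=1$, and $\alpha=1/2$. For $d\ge2$, the constant in (4) is at least $2^{d-2}$. On $\ell^2$, there is a run satisfying Assumptions 2.1–2.3 with $\|w_r\|\to\infty$. In both cases $\mathcal T$ is the gradient of a convex quadratic function.*

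Thus decay of the residual does not by itself keep the iterates bounded, and a finite-dimensional argument such as Theorem 2.1 is needed.

## 5 CONCLUSION

For solvable monotone inclusions in finite dimensions, restarts that reduce the recorded residual by a fixed factor remove the need for summable changes of the preconditioner. Under the uniform bounds of Assumption 2.2, the restart points have finite length, converge, and keep the $O(1/k)$ ergodic complexity. Two questions remain open: the true growth of the constant in (4) with the dimension, and the convergence of EPR-LP without the added test.

## REFERENCES

[EPR] On the ergodic convergence properties of the Peaceman-Rachford method and their applications in solving linear programming. Manuscript.

I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*, 26, 1965.

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 201, 2023.

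F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.

A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.

K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.*, 32, 2022.

R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.*, 5, 1997.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. HPR-LP: An implementation of an HPR method for solving linear programming. arXiv:2408.12179, 2024.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025.

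K. Chen et al. Recent developments in HPR methods for large-scale linear programming. arXiv:2611.01872, 2026.

P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.*, 78, 2013.

A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25, 2015.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

B. S. He, H. Yang, and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 106, 2000.

O. Hinder and M. Lubin. A generic adaptive restart scheme with applications to saddle point algorithms. arXiv:2006.08484, 2020.

D. A. Lorenz, J. Marquardt, and E. Naldi. The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas-Rachford. arXiv:2302.13128, 2023.

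D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Comput. Optim. Appl.*, 74, 2019.

P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38, 1991.

D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618, 2024.

## A PROOFS FOR SECTION 2

### A.1 Proof of Theorem 2.1

We use induction on $d$. The sequence is cut into shortest blocks whose normals span the space robustly, and each such block confines the later points to a pointed cone. Passing from pointed cones to finitely many directions is a device from the theory of self-contracted curves (Daniilidis et al., 2015). The cutting resembles the induction of Amemiya & Ando (1965) for products of projections.

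*Proof.* A *block* $[a,b]$, $0\le a\le b\le n$, consists of the steps $a,\dots,b-1$ and inherits (2). Let $V(a,b)=\max_{a\le r<b}\psi_r(v_a)\ge0$, with $V(a,a)=0$. For $\gamma\in(0,1]$, call the block *$\gamma$-good* if $V(a,b)\ge\gamma\Lambda(a,b)$. A single step is $c_0$-good.

Since each $\psi_r$ is $1$-Lipschitz, for $a\le m\le b$ we have
$$V(a,b)\ge\max\{V(a,m),\,V(m,b)-\Lambda(a,m)\}.$$
If $[a,m]$ is $\gamma$-good and $[m,b]$ is $\tilde\gamma$-good, this gives $\Lambda(a,m)\le V(a,b)/\gamma$ and $\Lambda(m,b)\le2V(a,b)/(\gamma\tilde\gamma)$. Hence

$$[a,b]\ \text{is } (\gamma\tilde\gamma/3)\text{-good}. \tag{8}$$

**Step 1: flat blocks.** Let $d\ge1$, put $\beta=\frac12\min\{\theta_{d-1},\gamma_{d-1}\}$, and require $\theta_d\le\beta$. Call a block *flat* if some unit vector $u$ satisfies $|\langle\nu_r,u\rangle|\le\beta$ for all its steps. Project the points and normals of a flat block onto $u^\perp$, keeping the numbers $s_r$. This changes $\psi_r(v_l)$ by at most $\beta\|v_l-v_r\|$, for any $l$ in the block. The projected block therefore satisfies (2) with $\theta_{d-1}$, and is $\gamma_{d-1}$-good by induction. Undoing the projection, and using $\gamma_{d-1}-\beta\ge\beta$, we see that every flat block is $\beta$-good.

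**Step 2: reduction to finitely many normals.** Let $a_1=0$, and let $a_{j+1}$ be the least $b$ for which $[a_j,b]$ is not flat, as long as one exists. This gives blocks $[a_j,a_{j+1}]$, $1\le j\le p$, and a flat, possibly empty, remainder $[a_{p+1},n]$. Each $[a_j,a_{j+1}]$ is a flat block followed by one step. By (8), it is $\gamma'$-good with $\gamma'=\beta c_0/3$.

Write $u_j=v_{a_j}$ and $S_j=\Lambda(a_j,a_{j+1})$. Put $\gamma''=\gamma'/4$ and $\eta=\gamma'\beta/(8d)$, and fix a finite $\eta$-net $Z$ in the closed unit ball. We claim that for each $j$ there is $z_j\in Z$ such that, for all $f$ and $\epsilon\ge0$,

$$\max_{a_j\le r<a_{j+1}}\psi_r(f)\le\epsilon\quad\Longrightarrow\quad\langle z_j,f-u_j\rangle\ge\gamma''S_j-\epsilon. \tag{9}$$

Choose a step $r_*$ of the block with $\psi_{r_*}(u_j)\ge\gamma'S_j$. The block is not flat, so its normals span the space. Among them choose $\nu_{r_1},\dots,\nu_{r_d}$ with the largest absolute determinant. By Cramer's rule, every normal of the block is a combination of these with coefficients in $[-1,1]$. Non-flatness then gives

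$$\sum_{i=1}^d|\langle\nu_{r_i},h\rangle|\ge\beta\|h\|\qquad\text{for all }h. \tag{10}$$

Let $f$ satisfy the premise of (9), and put $h=f-u_j$. For each step $r$ of the block, $\langle\nu_r,h\rangle=\psi_r(u_j)-\psi_r(f)$ and $\psi_r(u_j)\ge-S_j$. Thus
$$\langle\nu_r,h\rangle\ge-S_j-\epsilon,\qquad\langle\nu_{r_*},h\rangle\ge\gamma'S_j-\epsilon.$$
The first inequality and (10) yield $\sum_i\langle\nu_{r_i},h\rangle\ge\beta\|h\|-2d(S_j+\epsilon)$. The vector
$$\zeta_j=\tfrac12\nu_{r_*}+\frac{\gamma'}{8d}\sum_{i=1}^d\nu_{r_i}$$
lies in the unit ball, does not depend on $f$ or $\epsilon$, and satisfies $\langle\zeta_j,h\rangle\ge\gamma''S_j+\eta\|h\|-\epsilon$. Any $z_j\in Z$ within distance $\eta$ of $\zeta_j$ satisfies (9).

In the base case $d=0$, take the single steps as blocks, with an empty remainder. Then (9) holds with $Z=\{0\}$ and $\gamma''=c_0$, and we put $\beta=1$.

**Step 3: summation.** The numbers $|Z|$ and $\gamma''$ do not depend on $\theta_d$. Choose an integer $q\ge1$, and then $\theta_d\in(0,\beta]$, so that
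$$N\omega\le\gamma''/2,\qquad\text{where }N=q|Z|,\quad\omega=K\alpha^q+\theta_d.$$
Sort the indices $j$ into at most $N$ classes according to the pair $(z_j,\ j\bmod q)$. If $j<j'$ belong to one class, then $a_{j'}-r\ge q$ for every step $r$ of block $j$. By (2), we may apply (9) with $f=u_{j'}$ and $\epsilon=\omega\Lambda(a_j,a_{j'})$. We may also apply it with $f=v_0$ and $\epsilon=V_*:=V(0,a_{p+1})$.

Let $L_J=S_1+\dots+S_J$ and $L_0=0$. Fix $1\le J\le p$, and let $j_1<\dots<j_k$ be the members of one class in $\{1,\dots,J\}$, with common vector $z$. Apply (9) to block $j_i$ with $f=u_{j_{i+1}}$ for $i<k$, and to block $j_k$ with $f=v_0$. The sum telescopes:
$$\gamma''\sum_{i=1}^kS_{j_i}\le\langle z,v_0-u_{j_1}\rangle+\omega L_J+V_*\le L_{j_1-1}+\omega L_J+V_*.$$
Let $J'+1$ be the largest of the first members $j_1$. Summing over the classes gives $\gamma''L_J/2\le N(L_{J'}+V_*)$, and so
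$$L_J+V_*\le(1+2N/\gamma'')(L_{J'}+V_*).$$
The set $\{1,\dots,J'\}$ meets fewer classes than $\{1,\dots,J\}$. After at most $N$ repetitions we obtain $L_p\le(1+2N/\gamma'')^NV_*$. Joining the remainder by (8) shows that $[0,n]$ is $\gamma_d$-good with $\gamma_d=\frac\beta3(1+2N/\gamma'')^{-N}$.

Finally, $\psi_r(f)\le0$ implies $\psi_r(v_0)\le\|v_0-f\|$, which gives the last assertion. $\square$

### A.2 Proof of Lemma 2.1

*Proof.* Drop the index $r$ from the inner iterates and from $\mathcal M_r,\tau_r,\mu_r,\Delta_r$. Write $a=w_{r+1}$ and $g^i=w^i-\bar w^i$, so that $\mathcal Mg^i\in\mathcal T\bar w^i$. For any $f$ and $\lambda\in(0,2]$,

$$\|w^i-\lambda g^i-f\|_{\mathcal M}^2=\|w^i-f\|_{\mathcal M}^2-2\lambda\langle g^i,\bar w^i-f\rangle_{\mathcal M}-\lambda(2-\lambda)\|g^i\|^2_{\mathcal M}. \tag{11}$$

(a) The facts $\varepsilon_r\ge0$ and $e_r\in\mathcal T^{\varepsilon_r}(a)$ are [EPR, Proposition 2.2(b)], which is also Proposition 1(b) of Chen et al. (2025). The bound on $\|e_r\|$ follows from $\|\mathcal M\|\le\kappa$. Summing (11) with $\lambda=\rho$ and $f=a$ gives
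$$0\le2\rho\tau\varepsilon_r\le\Delta^2-\|w^\tau-a\|^2_{\mathcal M}.$$
Hence $\|w^\tau-a\|_{\mathcal M}\le\Delta$, and $\rho\tau\mu=\|w^\tau-w^0\|_{\mathcal M}\le2\Delta$. The difference of squares is at most $2\Delta\,\rho\tau\mu$, so $\varepsilon_r\le\mu\Delta$.

(b) Let $e\in\mathcal T^\varepsilon(f)$ and $\Gamma=\varepsilon+\max_{i<\tau}|\langle e,\bar w^i-f\rangle|$. By the definition of the enlargement, $\langle g^i,\bar w^i-f\rangle_{\mathcal M}\ge-\Gamma$. Using (11) with $\lambda=\rho$ and then with $\lambda=1$, we obtain

$$\max\{\|w^i-f\|^2_{\mathcal M},\|\bar w^i-f\|^2_{\mathcal M}\}\le\|w^0-f\|^2_{\mathcal M}+4\tau\Gamma,\qquad i<\tau. \tag{12}$$

Since $a$ is a convex combination of the $\bar w^i$, (b) follows.

(c) Let $E$ be the maximum of $\|w^i-a\|_{\mathcal M}$ and $\|\bar w^i-a\|_{\mathcal M}$ over $i<\tau$. For $(f,e,\varepsilon)=(a,e_r,\varepsilon_r)$ we have $\Gamma\le\mu(\Delta+E)$. By (12) and (a),
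$$E^2\le\Delta^2+\frac8\rho\Delta(\Delta+E),\qquad\text{so}\qquad E\le\Big(1+\frac8\rho\Big)\Delta.$$
Assumption 2.2 gives $\|\bar w^i-\bar w^j\|\le\kappa\|\mathcal M(w^i-w^j)\|\le2\kappa^{3/2}E$. By convexity the same bound holds for $\|\bar w^i-a\|$. Finally, $\|\mathcal Mg^i\|\le2\sqrt\kappa E$. $\square$

### A.3 Proof of Theorem 2.2

*Proof.* We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $d,\kappa,\rho,K,\alpha$. Let $w^*$ be the solution nearest to $w_0$, and set $\Delta_{-1}=R_0$.

**Step 1: Euclidean steps.** For every $r\ge0$ there is a pair $e'\in\mathcal Tw'$ with $\|w'-w_r\|+\|e'\|\lesssim\Delta_{r-1}$. For $r=0$, take $(w',e')=(w^*,0)$. For $r\ge1$, take $w'=\bar w^{r-1,0}$ and $e'=\mathcal M_{r-1}(w_{r-1}-w')$, and use Lemma 2.1(c). Since $w'=(\mathcal M_r+\mathcal T)^{-1}(\mathcal M_rw'+e')$, Assumption 2.2 gives $\|\bar w^{r,0}-w'\|\lesssim\Delta_{r-1}$. Using Lemma 2.1(c) again,

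$$\|w_{r+1}-w_r\|\lesssim\Delta_{r-1}+\Delta_r. \tag{13}$$

**Step 2: half-spaces.** When $\Delta_r>0$, let $n_r=\mathcal M_r(w_{r+1}-w_r)/(\sqrt\kappa\Delta_r)$. Then $\|n_r\|\le1$, and for all $f$,

$$\phi_r(f):=\frac{\Delta_r}{2\sqrt\kappa}-\langle n_r,f-w_r\rangle=\frac{\|w_{r+1}-f\|^2_{\mathcal M_r}-\|w_r-f\|^2_{\mathcal M_r}}{2\sqrt\kappa\,\Delta_r}.$$

Lemma 2.1(b) with $e=0$ and $\varepsilon=0$ gives $\phi_r(w^*)\le0$.

Now let $l>r$ and $H=\sum_{j=r}^{l-1}\Delta_j$. By Lemma 2.1(c) and (13), $\|\bar w^{r,i}-w_l\|\lesssim H$. By Lemma 2.1(a), $e_{l-1}\in\mathcal T^{\varepsilon_{l-1}}(w_l)$ with $\|e_{l-1}\|\lesssim\mu_{l-1}$ and $\varepsilon_{l-1}\le\mu_{l-1}H$. Assumption 2.3 gives
$$\tau_r\mu_{l-1}\le K\alpha^{l-1-r}\tau_r\mu_r\lesssim\alpha^{l-r}\Delta_r.$$
Lemma 2.1(b) therefore yields

$$\phi_r(w_l)\lesssim\alpha^{l-r}\sum_{j=r}^{l-1}\Delta_j. \tag{14}$$

**Step 3: the length.** Call $r\ge0$ *leading* if $\Delta_r>\Delta_{r-1}/2$. Fix $n\ge1$, let $r_0<\dots<r_{p-1}$ be the leading indices below $n$, and put $r_p=n$. At every non-leading index, $\Delta$ is at least halved. By (13),

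$$\sum_{j<r_0}\|w_{j+1}-w_j\|\lesssim R_0,\qquad\sum_{j=r_i}^{r_{i+1}-1}\big(\Delta_j+\|w_{j+1}-w_j\|\big)\le C_1\Delta_{r_i}\quad(i<p), \tag{15}$$

for a constant $C_1\ge1$ depending only on $\kappa$ and $\rho$. If $p=0$, the first estimate already bounds the length up to $w_n$. Otherwise set
$$v_i=w_{r_i},\qquad s_i=C_1\Delta_{r_i},\qquad\nu_i=n_{r_i},\qquad c_0=\frac1{2\sqrt\kappa\,C_1}.$$
Then $s_i\ge\|v_{i+1}-v_i\|$ and $\psi_i=\phi_{r_i}$. Since $r_j-r_i\ge j-i$, (14) and (15) give $\psi_i(v_j)\lesssim\alpha^{j-i}\Lambda(i,j)$ for $i<j$. Thus (2) holds with a suitable constant in place of $K$. Theorem 2.1 with $f=w^*$ gives
$$\Lambda(0,p)\lesssim\|w_{r_0}-w^*\|\lesssim R_0.$$
Combining this with (15) and letting $n\to\infty$ proves (4).

**Step 4: the limit.** By (4), $w_r$ converges to some $w_\infty$ and $\Delta_r\to0$. Lemma 2.1(a) gives $e_r\to0$ and $\varepsilon_r\to0$. Passing to the limit in $e_r\in\mathcal T^{\varepsilon_r}(w_{r+1})$, we find that $\langle e',w'-w_\infty\rangle\ge0$ whenever $e'\in\mathcal Tw'$. By maximality, $0\in\mathcal Tw_\infty$. The statement about $\bar w^{r,i}$ follows from Lemma 2.1(c). $\square$

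### A.4 Proof of Corollary 2.1

*Proof.* By Assumption 2.3 and Lemma 2.1(a),
$$k_r\mu_r\le K\sum_{j\le r}\alpha^{r-j}\tau_j\mu_j\le\frac{2K}\rho\sum_{j\le r}\alpha^{r-j}\Delta_j.$$
Sum over $r$ and use $\sum_j\Delta_j\lesssim R_0$, which follows from (4). This gives the first bound, and in particular $k_r\mu_r\to0$. The remaining statements follow from $\|e_r\|\le\sqrt\kappa\mu_r$ and $\varepsilon_r\le\mu_r\Delta_r$. $\square$

### A.5 Proof of Proposition 2.1

*Proof.* We keep the notation of Appendix A.2 and use the standard potential for the Halpern iteration (see Diakonikolas, 2020). Let $q^i=w^0-\bar w^i$ and
$$U_i=(i+1)\langle g^i,q^i-(i+1)g^i\rangle_{\mathcal M},$$
so that $U_0=0$. The update reads $(i+2)(q^{i+1}-g^{i+1})=(i+1)(q^i+g^i)$. Hence
$$\bar w^{i+1}-\bar w^i=\frac{q^{i+1}-(i+2)g^{i+1}}{i+1}-g^i=\frac{q^i-(i+1)g^i}{i+2}-g^{i+1}.$$
Pair the first expression with $g^{i+1}$ and the second with $g^i$. By monotonicity,
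$$0\le\langle g^{i+1}-g^i,\bar w^{i+1}-\bar w^i\rangle_{\mathcal M}=\frac{U_{i+1}-U_i}{(i+1)(i+2)}.$$
Thus $U_{\tau-1}\ge0$, which gives $\tau\mu\le\Delta$. Since $e_r\in\mathcal Tw_{r+1}$, Lemma 2.1(a) holds.

By (11) with $\lambda=2$, convexity, and induction, $\|w^i-f\|^2_{\mathcal M}\le\|w^0-f\|^2_{\mathcal M}+4i\Gamma$. This gives (12). The point $w_{r+1}$ is again a convex combination of the $\bar w^i$, so the rest of Appendices A.2–A.4 applies unchanged. $\square$

## B PROOFS FOR SECTION 3

### B.1 Proof of Corollary 3.1

*Proof.* By (6), the inclusion $(v_1,v_2,v_3)\in(\mathcal M_r+\mathcal T)w$ is equivalent to
$$\begin{aligned}
v_2-\sigma_rB_2^*(v_3-c)&\in(\partial f_2+\sigma_rB_2^*B_2+\mathcal T_2^r)z,\\
x&=\sigma_r(v_3+B_2z-c),\\
v_1-2B_1^*x&\in(\partial f_1+\sigma_rB_1^*B_1+\mathcal T_1^r)y.
\end{aligned}$$
The two operators in parentheses are maximal monotone. By (7), they are strongly monotone with modulus $\kappa_0^{-2}$. Solving for $z$, $x$, and $y$ in this order shows that $(\mathcal M_r+\mathcal T)^{-1}$ is everywhere defined and Lipschitz, uniformly in $r$. The $\mathcal M_r$ are uniformly bounded, so Theorem 2.2 and Corollary 2.1 apply.

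Write $w_{r+1}=(y,z,x)$ and $e_r=(e^y,e^z,e^x)$. Averaging the last row of the inclusion for $\bar w^{r,i}$ gives $e^x=c-B_1y-B_2z$. By [EPR, Lemma 2.1] and its proof,
$$e^y-B_1^*x\in\partial_{\varepsilon'}f_1(y),\qquad e^z-B_2^*x\in\partial_{\varepsilon''}f_2(z),$$
with $\varepsilon',\varepsilon''\ge0$ and $\varepsilon'+\varepsilon''=\varepsilon_r$. This bounds the feasibility violation and the KKT residual by multiples of $\|e_r\|$. For a KKT point $(y^*,z^*,x^*)$, these inclusions and the KKT conditions give
$$\langle x^*,e^x\rangle\le f_1(y)+f_2(z)-f_1(y^*)-f_2(z^*)\le\varepsilon_r+\langle e^y,y-y^*\rangle+\langle e^z,z-z^*\rangle+\langle x,e^x\rangle.$$
Both bounds are $o(1/k_r)$, since $\{w_r\}$ is bounded. $\square$

### B.2 Proof of Corollary 3.2

*Proof.* The long-epoch criterion of EPR-LP is $t\ge\alpha_3k$, where $t$ and $k$ count inner and total iterations and $\alpha_3<1$. Both it and (3) hold for all large $t$, so every epoch ends and Corollary 3.1 applies.

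Suppose that there are no inequality rows. Then $f_1$ is linear and $e_r=(Ax-b,\,0,\,c-A^*y-z)$. The merit function of EPR-LP is $\widetilde R=\|Q^{-1}e_r\|$, where $Q=\operatorname{diag}(\sigma_r^{1/2}\mathcal I,\mathcal I,\sigma_r^{-1/2}\mathcal I)$. Also $\mathcal M_r=Q\mathcal NQ$, where $\mathcal N$ is the preconditioner for $\sigma=1$. With $h=Q(w^{r,0}-w^{r,\tau_r})/(\rho\tau_r)$, we have $\widetilde R=\|\mathcal Nh\|$ and $\mu_r=\|h\|_{\mathcal N}$. These are equivalent semi-norms of $h$, with constants independent of $r$. Hence the test on $\widetilde R$ is also passed by all long epochs, and it implies Assumption 2.3. $\square$

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 4.1

*Proof.* Consider $\min\{0: x=0,\ x\in\mathbb R\}$, with $A=1$ and $\mathcal S_1=2$. The variable $z$ stays zero. In the coordinates $(x,\sigma y)$, the maps $w\mapsto\bar w$ and $w\mapsto2\bar w-w$ are
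$$J=\begin{bmatrix}1&1\\-1/3&1/3\end{bmatrix},\qquad P=2J-I=\begin{bmatrix}1&2\\-2/3&-1/3\end{bmatrix}.$$
The eigenvalues of $P$ are $e^{\pm\mathrm i\vartheta}$ with $2\cos\vartheta=2/3$. They are not roots of unity, because $2/3$ is not an algebraic integer. An epoch of length $t$ applies $G_t=\frac1t\sum_{i<t}JP^i$, which has the non-real eigenvalue
$$\frac{\mathrm i\cot(\vartheta/2)\,(1-e^{\mathrm it\vartheta})}{2t}.$$
As $G_t$ is a real combination of $I$ and $P$, both of its off-diagonal entries are nonzero.

After $t$ steps, $\widetilde R=\sigma^{-1/2}\|G_t(x,\sigma y)^\top\|$. Since $\|G_t\|=O(1/t)$ and $G_1=J$ is invertible, the sufficient-decay criterion is met within $t_0$ steps, where $t_0$ is independent of $\sigma$, $x$, and $y$. So every epoch has length at most $t_0$.

Over $t\le t_0$, let $\beta>0$ be the least modulus of an off-diagonal entry of $G_t$, and let $B$ be the greatest modulus of a diagonal entry. An epoch maps $(x,y)$ to
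$$x'=(G_t)_{11}x+\sigma(G_t)_{12}y,\qquad y'=\sigma^{-1}(G_t)_{21}x+(G_t)_{22}y.$$
Choose $\sigma=(B+2)/\beta$ if $|y|\ge|x|$, and $\sigma=\beta/(B+2)$ otherwise. Then $\max\{|x'|,|y'|\}\ge2\max\{|x|,|y|\}$, so the restart points diverge from every nonzero start. $\square$

### C.2 Proof of Proposition 4.2

*Proof.* Let $u_0,u_1,\dots$ be an orthonormal basis of $\ell^2$. Put $w_0=2u_0$, and define $\mathcal M_r$ by
$$\|w\|_{\mathcal M_r}=\|w+2\langle w,u_r\rangle u_{r+1}\|.$$
The spectrum of $\mathcal M_r$ is $\{1,\,3\pm2\sqrt2\}\subset[1/6,6]$. Hence every diagonal operator $\mathcal T=\operatorname{diag}(\omega_0,\omega_1,\dots)$ with entries in $[0,1]$ satisfies Assumptions 2.1 and 2.2 with $\kappa=6$.

We choose the $\omega_j$ and $\tau_j$ inductively. Let $\mathcal T^{(n)}=\operatorname{diag}(\omega_0,\dots,\omega_{n-1},0,\dots)$. Suppose that the first $n$ epochs, run with $\mathcal T^{(n)}$, satisfy

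$$\langle w_r,u_r\rangle>2^r\ \ (r\le n),\qquad\mu_r>0\ \ (r<n),\qquad\mu_r<\tfrac12\mu_{r-1}\ \ (1\le r<n). \tag{16}$$

This is true for $n=0$. These finitely many quantities depend continuously on the operator. So there is $\omega_n\in(0,1]$, no larger than the earlier entries, such that (16) holds for every nonnegative diagonal operator within distance $\omega_n$ of $\mathcal T^{(n)}$.

Now run the method with $\mathcal T^{(n+1)}$. The first $n$ epochs stay in $\operatorname{span}\{u_0,\dots,u_n\}$. In epoch $n$, the PR map is linear and nonexpansive for $\|\cdot\|_{\mathcal M_n}$, with fixed space $\ker\mathcal T^{(n+1)}$. By von Neumann's mean ergodic theorem, as $\tau_n\to\infty$ the point $w_{n+1}$ tends to the $\mathcal M_n$-projection of $w_n$ onto this kernel. For $p$ in the kernel,
$$\|w_n-p\|^2_{\mathcal M_n}=\|w_n\|^2+\|2\langle w_n,u_n\rangle u_{n+1}-p\|^2,$$
so the projection is $2\langle w_n,u_n\rangle u_{n+1}$. Also $\mu_n\to0$ as $\tau_n\to\infty$. Since $w_n$ is not a fixed point, $\mu_n$ cannot vanish for two consecutive values of $\tau_n$. A suitable large $\tau_n$ therefore gives (16) for $n+1$.

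The resulting operator satisfies $\|\mathcal T-\mathcal T^{(n)}\|=\omega_n$ for all $n$. Thus (16) holds for all $n$, Assumption 2.3 is satisfied, and $\|w_r\|>2^r$.

For finite $d\ge2$, restrict $\mathcal T^{(d-1)}$ and the first $d-1$ epochs to $\operatorname{span}\{u_0,\dots,u_{d-1}\}$. Continue with $\mathcal M_r=\mathcal I$ and the test (3). Then $R_0\le2$, while $\|w_{d-1}-w_0\|>2^{d-1}$. $\square$
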